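# Approachability in repeated games: A computational barrier at Blackwell's rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a finite repeated game with vector-valued rewards, in which Player 1 chooses a mixed action at each stage and receives its expected reward. Blackwell's strategy runs in polynomial time and approaches any approachable polyhedron at rate $O(1/\sqrt t)$, while some games admit the rate $1/t$. Assuming the existence of one-way functions and of non-interactive zero-knowledge proofs for NP, we show that polynomial-time strategies cannot improve on Blackwell's exponent, even in games that admit the rate $1/t$. For every $\varepsilon>0$, we construct random games with a horizon $T$ and an explicit reward matrix of size at most $T^\varepsilon$. With overwhelming probability, some strategy keeps the average reward within $1/t$ of the target at every time $t$. Yet every polynomial-time strategy is at expected distance at least $T^{-1/2-\varepsilon}$ at time $T$. The target can be an orthant or a singleton. On the other hand, no such barrier arises in the Stackelberg variant with pure actions, or when the dimension of the reward vector is fixed.

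*JEL classification:* C73; C63

## 1. Introduction

A decision maker (Player 1, $P_1$) plays a finite game repeatedly against an adversary (Player 2, $P_2$), and wants the average of a vector-valued reward to approach a polyhedron $D$. Blackwell (1956) determined when this is possible, and gave a strategy that brings the average within $O(1/\sqrt t)$ of $D$ after $t$ stages. Mannor and Tsitsiklis (2009) showed that Blackwell's condition is NP-hard to check. Their result places no limit on how well $P_1$ can play, since Blackwell's strategy solves one linear program per stage and never needs to verify the condition. It leaves open whether computation limits the speed of the approach. The objective of this paper is to answer this question, in the model that is customary in online learning, where the reward of a mixed action is its expectation (Abernethy et al., 2011).

Many games allow faster convergence than Blackwell's bound. Conditions for the rate $1/t$ were given by Perchet and Mannor (2013) and, for games with incomplete information, by Sandomirskiy (2018). One may therefore hope for an efficient strategy that is fast whenever the game permits. We show that, under a standard cryptographic assumption, there is none. Even if the game is known to admit the bound $1/t$, no polynomial-time strategy can guarantee $N^C t^{-1/2-\delta}$, where $N$ is the size of the reward matrix and $C,\delta>0$ are any constants. Thus the exponent of the original strategy of 1956 is the best that can be attained efficiently on this class of games.

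The closest earlier work concerns regret minimization, to which approachability can be reduced without changing the rate (Dann et al., 2024). Gatmiry et al. (2024) attain the optimal regret in online linear optimization, up to a constant factor, in time exponential in the dimension. They also show that it is hard to verify a proposed regularizer. Lower bounds for efficient learners are known for oracle models (Hazan and Koren, 2016; Weibel et al., 2026), for succinctly described concept classes (Blum, 1994), and, under a planted-structure conjecture, for a tracking problem (Assos et al., 2026). Garber and Massalha (2025) study approachability when optimizing over the action sets is itself hard. In our games every action and every reward is listed in the input. We know of no earlier separation between optimal and efficient rates in this setting.

Section 2 contains the model, the main theorem, and its proof. Section 3 gives polynomial-time strategies with fast or nearly optimal guarantees in two cases: the Stackelberg variant of Mannor and Tsitsiklis, and games whose reward vector has fixed dimension.

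## 2. Approachability for the case of mixed actions

### 2.1. Model and background

A game consists of finite action sets $\mathcal A$ and $\mathcal B$, rational vectors $M(a,b)\in\mathbb R^k$ of Euclidean norm at most 1, and a rational polyhedron $D\subset\mathbb R^k$. Its *size* $N$ is the number of bits needed to list these data. We write $\Delta(\mathcal A)$ for the set of mixed actions of $P_1$, and extend $M$ bilinearly.

At stage $t$, $P_1$ chooses $p_t\in\Delta(\mathcal A)$. Then $P_2$, who may observe $p_t$, chooses $b_t\in\mathcal B$, which is revealed. We let
$$S_t=\sum_{j=1}^t M(p_j,b_j),\qquad \hat m_t=S_t/t,$$
and denote by $\rho(x,D)$ the Euclidean distance from $x$ to $D$. The set $D$ is *approachable* if $P_1$ can make $\rho(\hat m_t,D)$ tend to zero, uniformly over the strategies of $P_2$.

A *polynomial-time strategy* is a randomized algorithm that receives the game, a horizon $T$, and the successive actions of $P_2$. It outputs $p_1,\dots,p_T$ in total time polynomial in $N$ and $T$.

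**Theorem 2.1** (Blackwell, 1956). *The polyhedron $D$ is approachable if and only if for every $q\in\Delta(\mathcal B)$ there is some $p\in\Delta(\mathcal A)$ with $M(p,q)\in D$. In that case, $P_1$ can guarantee $\rho(\hat m_t,D)\le 2/\sqrt t$ for all $t$.*

Each stage of Blackwell's strategy requires one projection and one linear program. After rounding, it is a polynomial-time strategy with an $O(1/\sqrt t)$ guarantee.

We now state our assumption. The letter $n$ denotes a security parameter. A quantity is *negligible* if it is $n^{-\omega(1)}$. Two random objects are *indistinguishable* if no randomized polynomial-time algorithm tells them apart with non-negligible advantage.

**Assumption A.** One-way functions exist, and every language in NP has a non-interactive zero-knowledge proof system in the following sense. For statements of a given polynomial length, there are polynomial-time algorithms that generate a reference string, produce a proof from a statement and a witness, and deterministically verify a proof. They have three properties.

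(a) Honestly produced proofs are accepted, except with negligible probability.

(b) Except with negligible probability, the reference string is *sound*: no false statement has an accepted proof.

(c) There is a polynomial-time simulator that generates a reference string with a trapdoor, and then produces each proof from the trapdoor and the statement alone. The simulation is indistinguishable from the real system for an observer who sees the reference string and requests proofs of true statements, supplying the witnesses.

Assumption A follows, for example, from the decisional linear assumption in bilinear groups (Groth et al., 2012). We use two consequences of the existence of one-way functions (see Håstad et al., 1999).

**Commitments** (Naor, 1991). Given a public random string, one can commit in polynomial time to a string $\sigma\in\{0,1\}^n$. Commitments to any two strings are indistinguishable. Except with negligible probability, the public string is *binding*: no commitment can be opened to two different strings.

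**Pseudorandom walks** (Goldreich et al., 1986, 2010). There is a polynomial-time algorithm that computes an integer $W_\sigma(u)$ from a seed $\sigma\in\{0,1\}^n$ and an integer $0\le u\le 2^n$. For a uniform seed, any polynomially long initial segment of $W_\sigma$ is indistinguishable from a simple $\pm1$ random walk started at zero. This is the implementation of a random Boolean function with interval-sum queries.

### 2.2. The barrier

**Theorem 2.2.** *Suppose that Assumption A holds. Fix $\varepsilon>0$, and let the target $D$ be either the nonpositive orthant or $\{0\}$. There exist a polynomially bounded horizon $T=T(n)\ge n$ and a randomized algorithm, running in time polynomial in $n$, that outputs a game and a sequence $b_1,\dots,b_T$ of actions of $P_2$. For large $n$, the game has size at most $T^\varepsilon$, and the following hold.*

*(a) Except with negligible probability, $P_1$ has a deterministic strategy in this game that guarantees*
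$$\rho(\hat m_t,D)\le 1/t,\qquad \forall\, t\ge1,$$
*against every strategy of $P_2$.*

*(b) For every polynomial-time strategy of $P_1$ and all sufficiently large $n$, play against $b_1,\dots,b_T$ results in*
$$\mathbf E\,\rho(\hat m_T,D)\ge T^{-1/2-\varepsilon}.$$
*The expectation is over the game, the sequence, and the randomization of $P_1$.*

**Corollary 2.1.** *Suppose that Assumption A holds, and let $C,\delta>0$. No polynomial-time strategy guarantees $\mathbf E\,\rho(\hat m_T,D)\le N^CT^{-1/2-\delta}$ for all $T$ in all games that admit the guarantee $1/t$. This remains true if $D$ is required to be a singleton.*

**Proof.** Apply Theorem 2.2 with $\varepsilon=\delta/(C+2)$. By part (a), the expectation in part (b) would be at most $T^{-1/2-2\varepsilon}$ plus a negligible term, a contradiction. □

The idea of the proof is as follows. We regard a reward vector as an affine function of a point $d$ in a simplex. If $P_2$ can move $d$ along a martingale and bet on its next step, she gains about $\sqrt T$ in $T$ stages. In our games she can gain only where the digits of $d$ contain a proof that $d$ is near a secret pseudorandom walk.

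In high dimension, every point of such a walk is a sharp corner of its convex hull, so a true martingale cannot follow it for long. This yields part (a). A polynomial-time player cannot distinguish the game from one in which the walk is truly random and the proofs are simulated. This yields part (b).

The main difficulty is that a matrix game checks a proof only through bilinear inequalities, and $P_2$ can defeat these by perturbing $d$ at the scale at which the proof is written. We therefore use a hierarchy of proofs. Each one confines the coordinates that carry the finer proofs to a thin tube, in which such perturbations are of little use.

Several ingredients have precedents. The duality between strategies, convex functions and martingales appears in De Meyer (1996) and Foster et al. (2018). Extreme points of high-dimensional walks were studied by Eldan (2014). Hidden verifiable paths underlie the hardness results of Bitansky et al. (2015) and Hubáček and Yogev (2017) for search problems. Our tests combine the encoding of clauses by bilinear inequalities, as in Mannor and Tsitsiklis (2009), with the pairwise marginals of Sherali and Adams (1990).

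### 2.3. Construction of the games

Throughout the proof, $n$ is assumed to be sufficiently large.

**Scales.** Fix an integer $L\ge1$ with $\varepsilon(2L+3)\ge14$, and let $J=L+1$. Let $Q$ be a power of two, polynomially bounded in $n$, to be chosen below. We set
$$T=Q^{2L+3},\qquad \eta_i=Q^{-i-1},\qquad \tau_i=Q^{2(J-i)},\qquad i=1,\dots,J,$$
and $\eta=\eta_J$. Note that $\eta_i=\eta\sqrt{\tau_i}$ and $\eta^2T=1/Q$.

The coordinates $1,\dots,K$ are divided into consecutive blocks $I_J,I_L,\dots,I_1$, in this order, with $I_J=\{1,\dots,n\}$. The sizes of the other blocks are determined below. A coordinate is *above level $i$* if it belongs to a block $I_{i'}$ with $i'>i$. For $d\in\mathbb R^K$, we write $d^{>i}$ for the vector of these coordinates, so that $d^{>0}=d$. For $y\in[0,1)$ and $s\ge1$, *digit $s$* of $y$ is $\lfloor Q^sy\rfloor \bmod Q$.

**The walk.** Draw a uniform seed $\sigma$, and define
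$$W_c(u)=W_\sigma((c-1)T+u)-W_\sigma((c-1)T),\qquad 0\le u\le T.$$
Independently, draw each offset $o_c$ uniformly from the multiples of $\eta$ in $[1/4,3/4)$. Let $u_c(t)=t$ for $c\in I_J$, and $u_c(t)=2\lfloor t/\tau_i\rfloor$ for $c\in I_i$ with $i\le L$. The *reference path* is
$$Y_c(t)=o_c+\eta_iW_c(u_c(t)),\qquad c\in I_i,\quad 0\le t\le T.$$

**Certificates.** Form a commitment to $\sigma$. Let $1\le i\le L$, and let $z$ be a vector with entries in $\{0,\dots,Q^i-1\}$, indexed by the coordinates above level $i$. The *level-$i$ statement for $z$* reads:

> The commitment opens to a seed for which there is a multiple $t$ of $\tau_i$, $0\le t<T$, with $\lfloor Q^iY_c(t)\rfloor=z_c$ for all $c$ above level $i$.

This is an NP statement. Its data are the commitment and its public string, $Q$, $z$, and the block sizes and offsets above level $i$.

For $i=L,L-1,\dots,1$, generate a reference string for these statements. By the Cook–Levin construction, obtain a 3-CNF formula $\Psi_i(z,y)$ in the bits of $z$ and auxiliary variables $y$, with two properties. It is satisfiable in $y$ exactly when the level-$i$ statement for $z$ has an accepted proof. Also, a satisfying $y$ can be computed in polynomial time from such a proof. We add dummy variables so that $\Psi_i$ has no more clauses than auxiliary variables, and give the block $I_i$ one coordinate for each auxiliary variable.

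The numbers $Q$ and $T$ have at most $n$ bits, and $L$ is fixed. Hence $K$ is bounded by a polynomial in $n$ that does not depend on the choice of $Q$. We can therefore choose $Q$, polynomially bounded, so that
$$Q\ge(100KJ)^{J+5}. \tag{1}$$
We will use (1) without comment to absorb small factors.

A point $d\in[0,1)^K$ assigns values to the variables of $\Psi_i$. For $c$ above level $i$, we take $z_c=\lfloor Q^id_c\rfloor$. For $c\in I_i$, we take $y_c$ to be the parity of digit $i+1$ of $d_c$. Since $Q$ is a power of two, every literal of $\Psi_i$ has the form "digit $s$ of $d_c$ belongs to $Z$," where $s\le i+1$ and $c$ is above level $i-1$. We denote this literal by $(c,s,Z)$.

Let $\mu=1/(24KJ)$, and let $\{x\}$ be the fractional part of $x$. We call $d\in[0,1)^K$ *certified* if it satisfies $\Psi_1,\dots,\Psi_L$ and
$$\{Q^sd_c\}\in[\mu,1-\mu],\qquad \forall\, c,\quad s=1,\dots,J.$$

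**The actions of $P_2$.** There is a null action $0$. The set $\mathcal B^*$ of the remaining actions consists of the tuples
$$(\xi,c,s,s',\beta,\beta'),\qquad \xi=\pm1,\quad 1\le c\le K,\quad 1\le s'\le s\le J,\quad 0\le\beta,\beta'<Q.$$
Such an action bets on the sign $\xi$, and claims that digits $s$ and $s'$ of $d_c$ are $\beta$ and $\beta'$. Let $\Lambda=KJ(J+1)/2$ be the number of triples $(c,s,s')$. For $q\in\Delta(\mathcal B^*)$ and $d\in\mathbb R^K$, define
$$\pi_{c,s,s'}(\beta,\beta')=\Lambda\sum_\xi q(\xi,c,s,s',\beta,\beta'),\qquad \lambda_{c,s}(\beta)=\sum_{\beta'}\pi_{c,s,s}(\beta,\beta'),$$
$$G_{c,s}(\beta)=\lambda_{c,s}(\beta)\,d_c-\sum_{s'<s}Q^{-s'}\sum_{\beta'}\beta'\,\pi_{c,s,s'}(\beta,\beta').$$

**The actions of $P_1$.** A *test* is one of the following functions of $(q,d)$. The indices range over all possible values, with $s'<s$.

(T1) $\pm\big(\lambda_{c,s}(\beta)-\sum_{\beta'}\pi_{c,s,s'}(\beta,\beta')\big)$.

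(T2) $\lambda_{c,s'}(\beta')-\sum_{\beta}\pi_{c,s,s'}(\beta,\beta')$.

(T3) $G_{c,s}(\beta)-\lambda_{c,s}(\beta)Q^{-s}(\beta+\mu)$, and $\lambda_{c,s}(\beta)Q^{-s}(\beta+1-\mu)-G_{c,s}(\beta)$.

(T4) $\sum_\beta\lambda_{c,1}(\beta)-1$.

(T5) For each clause of each $\Psi_i$, the sum of $\sum_{\beta\in Z}\lambda_{c,s}(\beta)$ over the literals $(c,s,Z)$ of the clause, minus 1.

We say that (T1)–(T4) are tests of coordinate $c$ and *depth* $s$, where (T4) has depth 1. Every test can be written as $F(q,d)=\sum_{b\in\mathcal B^*}q_bF_b(d)$. The functions $F_b$ are affine and do not depend on the sign $\xi$ of $b$. They depend on $d$ only in the case of (T3), and then only through $d_c$, with a coefficient of absolute value at most $\Lambda$.

The actions of $P_1$ are the tests and two *forecasts* $f\in\{0,K\}$. Let $g=Q^{-L-4}$. For $b\in\mathcal B^*$ with sign $\xi$, define the affine payoffs
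$$\ell(F,b;d)=F_b(d)+g,\qquad \ell(f,b;d)=\xi(d_1-f)-\eta/2.$$
For the null action, let $\ell(a,0;d)=0$.

**The rewards.** Let $\Omega$ be the simplex in $\mathbb R^K$ with vertices $0,Ke_1,\dots,Ke_K$. It contains $[0,1]^K$, and $|\ell|\le Q$ on $\Omega$. In the game with the orthant as its target, $k=K+1$ and
$$M(a,b)=Q^{-10}\big(\ell(a,b;v)\big)_{v\text{ a vertex of }\Omega}. \tag{2}$$
The largest coordinate of $S_t$ is thus $Q^{-10}\max_{d\in\Omega}\sum_{j\le t}\ell(p_j,b_j;d)$. The singleton target is treated in Section 2.6.

For $d\in[0,1)^K$, let $q^d$ choose $\xi$ and $(c,s,s')$ uniformly and independently, and report the true digits of $d_c$. Then $\pi$ and $\lambda$ are the indicators of the true digits. If $\beta$ is digit $s$ of $d_c$, then $G_{c,s}(\beta)=Q^{-s}(\beta+\{Q^sd_c\})$, and otherwise $G_{c,s}(\beta)=0$. It follows that
$$F(q^d,d)\ge0\qquad\text{for every test }F\text{ and every certified }d. \tag{3}$$

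### 2.4. A fast strategy

We call the walks *regular* if they satisfy the following two conditions.

(R1) $|W_c(u')-W_c(u)|\le n\sqrt{u'-u}$ for all $c$ and all $0\le u<u'\le T$.

(R2) Let $w=(W_1,\dots,W_n)$, and let $w(E)$ be the increment of $w$ over an interval $E\subset[0,T]$ with integer endpoints and length $|E|$. For all such $E$ and $E'$,
$$\big|\,w(E)^\top w(E')-n|E\cap E'|\,\big|\le n^{3/4}\sqrt{|E||E'|}.$$

Independent simple random walks are regular except with negligible probability. For (R1), this follows from Hoeffding's inequality. For (R2), the normalized inner product is a sum of $n$ independent products of two subgaussian variables, and Bernstein's inequality bounds the failure probability by $2e^{-c_0\sqrt n}$, for an absolute constant $c_0>0$. In both cases there are only polynomially many events. Since regularity can be checked in time polynomial in $n$, our pseudorandom walks are also regular except with negligible probability.

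We note two consequences of (R1). If $t_0$ is a multiple of $\tau_i$, $t\ge t_0$, and $c$ is above level $i$, then
$$|Y_c(t)-Y_c(t_0)|\le n\eta\sqrt{2(t-t_0)}. \tag{4}$$
Furthermore, since $n\sqrt{3/Q}<1/4$,
$$o_c+\eta_iW_c(u)\in[0,1)\qquad\text{for }c\in I_i\text{ and }u\le\min\{T,3T/\tau_i\}. \tag{5}$$

In the rest of this subsection we assume that the walks are regular, that the public string of the commitment is binding, and that all reference strings are sound. These conditions fail with negligible probability.

We first show that the tests force $P_2$ to report the true digits.

**Lemma 2.1.** *Let $d\in\Omega$, $q\in\Delta(\mathcal B^*)$, and $1\le j\le J$. Suppose that every test of coordinate $c$ and depth at most $j$ has value at least $-Q^{-j-2}$. Then $d_c<1$, and for each $s\le j$, the values other than digit $s$ of $d_c$ have total $\lambda_{c,s}$-mass at most $1/10$.*

**Proof.** Let $\nu=Q^{-j-2}$ and $y=d_c\in[0,K]$, and omit the index $c$. Define $\beta_1^*=\lfloor Qy\rfloor$, and $\beta_s^*=\lfloor Q^sy\rfloor\bmod Q$ for $s\ge2$. Let
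$$r_s=y-\sum_{s'<s}Q^{-s'}\beta^*_{s'},\qquad e_s=Q^{-s}\sum_\beta|\beta-\beta_s^*|\,\lambda_s(\beta).$$
We have $r_s\in Q^{-s}[\beta_s^*,\beta_s^*+1)$. Therefore the distance from $r_s$ to the interval $Q^{-s}[\beta+\mu,\beta+1-\mu]$ is at least $\mu Q^{-s}|\beta-\beta_s^*|$. The tests (T3), and then (T1), give
$$\begin{aligned}\mu Q^{-s}|\beta-\beta_s^*|\,\lambda_s(\beta)&\le\nu+|G_s(\beta)-\lambda_s(\beta)r_s|\\&\le(1+K)\nu+\sum_{s'<s}Q^{-s'}\sum_{\beta'}|\beta'-\beta^*_{s'}|\,\pi_{s,s'}(\beta,\beta').\end{aligned}$$
We sum over $\beta$ and apply (T2). Since $\sum_{s'<s}Q^{-s'}\sum_{\beta'}|\beta'-\beta^*_{s'}|\le KQ+J\le2KQ$, we obtain
$$\mu e_s\le4KQ\nu+\sum_{s'<s}e_{s'}.$$
By induction, $e_s\le4KQ\nu(2/\mu)^s\le Q^2\nu/10$. The mass outside $\beta_s^*$ is at most $Q^se_s\le1/10$.

Finally, (T4) shows that the total mass of $\lambda_1$ exceeds $1/10$. Hence $\beta_1^*<Q$, which means that $y<1$. □

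Let $\Omega_0=\Omega$. For $1\le i\le L$, define the tube
$$\Omega_i=\big\{d\in\Omega:\ \|d^{>i}-Y^{>i}(t)\|\le KQ^{-i}\text{ for some multiple }t\text{ of }\tau_i,\ 0\le t<T\big\}.$$

**Lemma 2.2.** *Let $1\le i\le L$, $d\in\Omega\setminus\Omega_i$, and $q\in\Delta(\mathcal B^*)$. There is a test $F$, depending on its second argument only through the coordinates above level $i-1$, such that $F(q,d)<-Q^{-i-3}$.*

**Proof.** Suppose that there is no such test. Then Lemma 2.1 applies, with $j=i+1$, to every coordinate above level $i-1$. If $d$ falsified a clause of $\Psi_i$, the corresponding test (T5) would have value at most $3/10-1$. Thus $d$ satisfies $\Psi_i$.

By soundness, the level-$i$ statement for $z=\lfloor Q^id^{>i}\rfloor$ is true. By binding, the seed in that statement is $\sigma$. Hence, for some multiple $t<T$ of $\tau_i$, we have $|d_c-Y_c(t)|\le Q^{-i}$ for all $c$ above level $i$. This contradicts $d\notin\Omega_i$. □

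Next we show that every point of the reference path is a sharp corner.

**Lemma 2.3.** *Let $1\le i\le L$. There are vectors $\theta_t$, of norm at most $3n\sqrt K$, such that for all multiples $t,t'$ of $\tau_i$ in $[0,T]$,*
$$\theta_t^\top\big(Y^{>i}(t)-Y^{>i}(t')\big)\ge\|Y^{>i}(t)-Y^{>i}(t')\|.$$

**Proof.** Let
$$\zeta_t=\sum_u\frac{w(t)-w(u)}{\sqrt{|t-u|}},$$
where the sum is over those $u\in[0,T]$ for which $|t-u|\in\{1,2,4,\dots\}$. There are $O(\log n)$ terms, each of norm at most $\sqrt{2n}$ by (R2). Hence $\|\zeta_t\|\le n$.

Let $h=|t-t'|>0$, and apply (R2) to each term of $\zeta_t^\top(w(t)-w(t'))$. The main term is zero if $u$ and $t'$ lie on opposite sides of $t$, and positive otherwise. For the $u$ on the side of $t'$ with $h/2<|t-u|\le h$, it is at least $n\sqrt{h/2}$. The errors add up to $O(n^{3/4}\log n)\sqrt h$. Therefore
$$\zeta_t^\top(w(t)-w(t'))\ge n\sqrt h/2.$$

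Let $\theta_t$ equal $2\sqrt{2K}\,\zeta_t$ on the block $I_J$, and zero elsewhere. The left-hand side of the claimed inequality is then at least $n\eta\sqrt{2Kh}$. By (4), this bounds the right-hand side. □

Sharp corners allow a convex function of moderate slope to be strongly curved near all of them at once. The bound in the next lemma does not depend on the number of corners.

**Lemma 2.4.** *Let $x_j$ be finitely many points in a Euclidean space. Suppose that there are vectors $\theta_j$ of norm at most $\Gamma$, where $\Gamma\ge1$, with $\theta_j^\top(x_j-x_l)\ge\|x_j-x_l\|$ for all $j,l$. Let $0<\gamma\le r$. Then there is a convex function $\varphi$, with Lipschitz constant at most $36\Gamma^2r/\gamma$, such that*
$$\mathbf E\,\varphi(X)-\varphi(\bar x)\ge\mathbf E\,\|X-\bar x\|-\gamma$$
*for every finitely supported random vector $X$ whose mean $\bar x$ is within distance $r$ of some $x_j$.*

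**Proof.** Let $R=12\Gamma r$ and $\alpha=\gamma/R\le1/2$. The function
$$H(v)=\max_{\|u\|\le1}\big(u^\top v-R\|u\|^2/2\big)$$
is convex and 1-Lipschitz, and $0\le H(v)\le\|v\|$. If $\|\bar v\|\le R/2$, the maximum that defines $H(\bar v)$ is attained at $\bar v/R$. Taking $u=\bar v/R+\alpha(v-\bar v)/\|v-\bar v\|$ in the definition of $H(v)$, we obtain
$$H(v)\ge H(\bar v)+(\bar v/R)^\top(v-\bar v)+\alpha\|v-\bar v\|-R\alpha^2/2. \tag{6}$$

Define
$$\psi_l(x)=\theta_l^\top(x-x_l)+\tfrac12H(x-x_l),\qquad \varphi=\frac2\alpha\max_l\psi_l.$$
This function is convex, and its Lipschitz constant is at most $(2/\alpha)(\Gamma+1/2)\le36\Gamma^2r/\gamma$.

Suppose that $\|\bar x-x_j\|\le r$, and let $l$ attain the maximum at $\bar x$. Then
$$-\Gamma r\le\psi_j(\bar x)\le\psi_l(\bar x)\le\Gamma r-\|x_j-x_l\|+\tfrac12\big(\|x_j-x_l\|+r\big).$$
It follows that $\|x_j-x_l\|\le4\Gamma r+r$, and so $\|\bar x-x_l\|\le R/2$. We may therefore apply (6) with $\bar v=\bar x-x_l$. The linear terms have zero mean, and we get
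$$\mathbf E\,\varphi(X)-\varphi(\bar x)\ge\frac2\alpha\big(\mathbf E\,\psi_l(X)-\psi_l(\bar x)\big)\ge\mathbf E\,\|X-\bar x\|-\gamma/2.\qquad\square$$

**Proposition 2.1.** *There is a convex function $\varphi$ on $\mathbb R^K$, with Lipschitz constant at most $Q^6/(2K)$ and with $0\le\varphi\le Q^6$ on $\Omega$, that has the following property. For every affine function $h$ with $h\le\varphi$ on $\Omega$, there is some $p\in\Delta(\mathcal A)$ such that*
$$h+\ell(p,b;\cdot)\le\varphi\quad\text{on }\Omega,\qquad\forall\, b\in\mathcal B.$$

**Proof.** Let $\gamma_i=Q^{-i-5}$. For $1\le i\le L$, apply Lemma 2.4 to the points of Lemma 2.3, with $\Gamma=3n\sqrt K$, $r=KQ^{-i}$, and $\gamma=\gamma_i$. Denote the resulting function by $\varphi_i$. For $i=0$, do the same with the single point $0$ and $r=K$.

Define
$$\varphi(d)=\Lambda\sum_{i=0}^L\varphi_i(d^{>i})+\text{const},$$
where the constant makes the minimum over $\Omega$ equal to zero. The Lipschitz constant is at most $324\,\Lambda Jn^2K^2Q^5\le Q^6/(2K)$. Since $\Omega$ has diameter at most $2K$, we have $\varphi\le Q^6$ on $\Omega$.

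We claim that, for any $q\in\Delta(\mathcal B^*)$ and any points $d_b\in\Omega$ with mean $\bar d=\sum_bq_bd_b$,
$$\min_a\sum_bq_b\,\ell(a,b;d_b)\le\sum_bq_b\varphi(d_b)-\varphi(\bar d). \tag{7}$$
Let $i$ be the largest index for which $\bar d\in\Omega_i$, and let $\delta=\sum_bq_b\|d_b^{>i}-\bar d^{>i}\|$. We apply Lemma 2.4 to $\varphi_i$, and Jensen's inequality to the other summands of $\varphi$. This shows that the right-hand side of (7) is at least $\Lambda(\delta-\gamma_i)$.

If $i<L$, then $\bar d\notin\Omega_{i+1}$. Lemma 2.2 provides a test $F$ that depends only on coordinates above level $i$, with $F(q,\bar d)<-Q^{-i-4}$. Hence
$$\sum_bq_b\,\ell(F,b;d_b)\le-Q^{-i-4}+g+\Lambda\delta\le\Lambda(\delta-\gamma_i).$$

If $i=L$, we use a forecast. Write $\xi_b$ for the sign of $b$. Since the first coordinate $\bar d_1$ of $\bar d$ lies in $[0,K]$, one of the two forecasts satisfies $(\sum_bq_b\xi_b)(\bar d_1-f)\le0$. For that forecast,
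$$\sum_bq_b\,\ell(f,b;d_b)\le\delta-\eta/2\le\Lambda(\delta-\gamma_L).$$
This proves (7).

Now consider
$$\sum_{b\in\mathcal B^*}q_b\big(h(d_b)+\ell(p,b;d_b)-\varphi(d_b)\big).$$
This expression is linear in $p$. It is continuous and concave in the variables $(q_b,q_bd_b)_b$, which range over a compact convex set. By (7), its minimum over $p$ is always at most $h(\bar d)-\varphi(\bar d)\le0$. By the minimax theorem, a single $p$ makes it nonpositive for all $q$ and all $d_b$. Taking $q$ to be a point mass gives the conclusion for $b\in\mathcal B^*$. For the null action there is nothing to prove. □

### 2.5. Polynomial-time strategies

We now define the sequence of actions of $P_2$. She follows the reference path, and writes the proofs into the parities of her coordinates by taking or withholding one extra step.

**Algorithm:** SEQUENCE

**Input:** The offsets, the walks $W_c$, the formulas $\Psi_i$ with their reference strings, and a source of proofs.

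**Steps:** Set $\chi_c=0$ for all $c$. For $t=0,\dots,T-1$, do the following.

(a) For each $i\le L$ such that $\tau_i$ divides $t$, let $z=\lfloor Q^iY^{>i}(t)\rfloor$. If all entries of $z$ lie in $\{0,\dots,Q^i-1\}$, request a proof of the level-$i$ statement for $z$. If an accepted proof is obtained, compute $y$ that satisfies $\Psi_i(z,y)$, and choose $\chi_c\in\{0,1\}$ so that
$$\lfloor Q^{i+1}o_c\rfloor+\chi_c\equiv y_c\pmod 2,\qquad c\in I_i.$$
Otherwise, set $\chi_c=0$ for $c\in I_i$.

(b) Define the point $d(t)$ by $d_c(t)=o_c+\eta_iW_c(u_c(t)+\chi_c)$, for $c\in I_i$ and $i\le J$.

(c) If $d(t)$ is not certified, let $b_{t+1}=0$. Otherwise, draw $(c,s,s')$ uniformly and let $b_{t+1}=(\xi,c,s,s',\beta,\beta')$. Here $\beta$ and $\beta'$ are digits $s$ and $s'$ of $d_c(t)$, and $\xi=1$ if and only if $W_1(t+1)>W_1(t)$.

In the *real experiment*, the game is generated as in Section 2.3 and the proofs are produced honestly. This is the algorithm of Theorem 2.2. In the *ideal experiment*, the reference strings and proofs are simulated, the commitment is to the zero string, and the $W_c$ are independent simple random walks. The *record* of either experiment consists of the game, the commitment, the reference strings, the offsets, the walks, the proofs, and the sequence $b_1,\dots,b_T$.

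**Lemma 2.5.** *The records of the two experiments are indistinguishable.*

**Proof.** We modify the real experiment in three steps.

First, we replace the reference strings and proofs by simulated ones, one level at a time. Every requested statement is true, and a witness is known, so Assumption A(c) applies.

The opening of the commitment is now unused. Second, we may therefore replace the commitment by a commitment to the zero string.

The seed is now used only to generate polynomially many values of $W_\sigma$. Third, we may therefore replace these values by a simple random walk.

At each step, the rest of the experiment can be carried out in polynomial time, so the change is indistinguishable. □

For a given strategy of $P_1$, let
$$Z_T=\max\Big\{0,\ \max_{d\in\Omega}\sum_{t=1}^T\ell(p_t,b_t;d)\Big\}.$$

**Proposition 2.2.** *For every polynomial-time strategy and all sufficiently large $n$, we have $\mathbf E\,Z_T\ge gT/4$ in the real experiment.*

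**Proof.** The quantity $Z_T$ lies in $[0,QT]$, and can be sampled in polynomial time from the record. By Lemma 2.5, its expectations in the two experiments differ by a negligible amount. It therefore suffices to prove that $\mathbf E\,Z_T\ge gT/2$ in the ideal experiment, which we consider from now on.

We first show that $d(t)$ is usually certified. The walks are regular except with negligible probability. The same is true of the event that all requested proofs are accepted, by Assumption A(a) and Lemma 2.5.

Call the time $t$ *central* if $\{Q^sY_c(t)\}\in[2\mu,1-2\mu]$ for all $c$ and all $1\le s\le J$. The offsets are independent of the walks. Hence each of these fractional parts is uniform on a grid in $[0,1)$ of mesh at most $1/Q\le\mu$. A given time is thus central with probability at least $1-6\mu KJ=3/4$.

Suppose that the walks are regular, the proofs are accepted, and $t$ is central. By (5), the reference path and $d(t)$ lie in $[0,1)^K$. For $c\in I_i$, the difference $d_c(t)-Y_c(t)$ is $0$ or $\pm Q^{-i-1}$. For $s>i$, this does not affect the fractional part of $Q^sY_c(t)$. For $s\le i$, it changes the fractional part by at most $1/Q\le\mu$, and leaves the integer part unchanged. Therefore $\{Q^sd_c(t)\}\in[\mu,1-\mu]$ for all $c$ and $s\le J$.

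Now fix $i\le L$, and let $t_0=\tau_i\lfloor t/\tau_i\rfloor$. For $c$ above level $i$, (4) gives
$$Q^i|Y_c(t)-Y_c(t_0)|\le\sqrt2\,n/Q\le\mu.$$
Hence $\lfloor Q^id_c(t)\rfloor=\lfloor Q^iY_c(t_0)\rfloor$, which is the value $z_c$ used in Step (a) at time $t_0$. For $c\in I_i$, the index $u_c(t)$ is even and $W_c(u)\equiv u\pmod2$, so digit $i+1$ of $d_c(t)$ has parity $y_c$. Thus $d(t)$ satisfies $\Psi_i$.

We conclude that the expected number of times $t<T$ at which $d(t)$ is certified is at least $(3/4-o(1))T$.

We next compute the gain of $P_2$. Let $d^+(t)$ be obtained from $d(t)$ by advancing the walks in the block $I_J$ by one step. Consider the filtration that starts with the game, all data used to generate it, the trapdoors, and the random bits of $P_1$. It then reveals the steps of the walks, the proofs, and the actions of $P_2$ in the order in which SEQUENCE uses them. When $d(t)$ is formed, $W_c$ has been revealed exactly up to the index $u_c(t)+\chi_c$. The next step in the block $I_J$ is revealed together with $b_{t+1}$.

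The index of a walk never decreases, and each advance is determined by information already revealed. The new steps are independent of that information, because neither the commitment nor the simulator has access to them. Therefore
$$d(0),\ d^+(0),\ d(1),\ d^+(1),\ \dots,\ d^+(T-1)$$
is a martingale. Let $d^*$ be its last term. Since $\ell$ is affine in $d$,
$$\mathbf E\,\ell(p_{t+1},b_{t+1};d^*)=\mathbf E\,\ell(p_{t+1},b_{t+1};d^+(t)).$$

Condition on the information available when $d(t)$ is formed. This determines $p_{t+1}$. If $d(t)$ is not certified, the payoff is zero. Suppose that it is certified. The payoff of a test $F$ does not involve $\xi$, and the triple $(c,s,s')$ is independent of the next step of the walks. By (3), its conditional expectation is
$$F(q^{d(t)},d(t))+g\ge g.$$
For a forecast $f$, the conditional expectation is
$$\mathbf E\big[\xi\,(d_1(t)+\eta\xi-f)\big]-\eta/2=\eta/2\ge g.$$
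Summing over $t$, we obtain
$$\mathbf E\sum_{t=1}^T\ell(p_t,b_t;d^*)\ge(3/4-o(1))\,gT.$$

If the walks are regular, then $d^*\in\Omega$ by (5), and the sum is at most $Z_T$. The remaining event has negligible probability, and the sum is always polynomially bounded. Hence $\mathbf E\,Z_T\ge gT/2$. □

### 2.6. Completion of the proof

**Proof of Theorem 2.2.** We start with the orthant, and the rewards (2). Except with negligible probability, Proposition 2.1 applies. Starting from $h=0$, $P_1$ can then maintain
$$\sum_{j\le t}\ell(p_j,b_j;\cdot)\le\varphi\le Q^6\quad\text{on }\Omega$$
at all times. Every coordinate of $S_t$ is then at most $Q^{-4}$. Hence $t\rho(\hat m_t,D)\le\sqrt{K+1}\,Q^{-4}\le1$, which proves (a).

For (b), we have $T\rho(\hat m_T,D)\ge Q^{-10}Z_T$ and $gT=Q^{L-1}$. By Proposition 2.2 and the choice of $L$,
$$T\,\mathbf E\,\rho(\hat m_T,D)\ge Q^{L-12}\ge T^{1/2-\varepsilon}. \tag{8}$$

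For the target $\{0\}$, we keep the actions of $P_1$ and add new actions $(a,v,b')$, where $a\in\mathcal A$, $v$ is a vertex of $\Omega$, and $b'\in\mathcal B$. Against $b$, the reward of such an action is $M(a,b)$, with $Q^{-1}$ added to coordinate $v$ if $b=b'$. The additions are nonnegative. Hence $T\|\hat m_T\|\ge Q^{-10}Z_T$, where $Z_T$ is computed from the marginal mixed actions on $\mathcal A$, and (8) remains valid.

To prove (a) for this game, we first show that any affine function $h$ with $h\le\varphi$ on $\Omega$ can be raised to an affine function $h'$ with
$$h\le h'\le\varphi,\qquad |h'|\le Q^6\qquad\text{on }\Omega. \tag{9}$$
Let $x$ minimize $\varphi-h$ over $\Omega$. By the optimality condition, there is a subgradient $u$ of $\varphi$ at $x$ with $(u-\nabla h)^\top(d-x)\ge0$ for all $d\in\Omega$. Then $h'(d)=\varphi(x)+u^\top(d-x)$ satisfies (9), by the bounds in Proposition 2.1.

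Let $h$ be the affine function whose vector of values at the vertices is $Q^{10}S_t$. Suppose that $h\le\varphi$ and $|h|\le Q^6$ on $\Omega$, as is the case initially. Choose $p$ by Proposition 2.1, and for each $b$ raise $h+\ell(p,b;\cdot)$ as in (9). The increase $\kappa_{v,b}$ at the vertex $v$ lies in $[0,3Q^6]$.

Now $P_1$ uses $p$, and independently attaches the pair $(v,b')$ with probability $Q^{-9}\kappa_{v,b'}$. These probabilities add up to at most $3(K+1)|\mathcal B|Q^{-3}\le1$. Whatever $P_2$ plays, the next function $h$ is the corresponding raised function. The two conditions on $h$ are thus preserved, and $\|S_t\|\le\sqrt{K+1}\,Q^{-4}\le1$ for all $t$.

In both games the rewards have norm at most 1. There are at most $Q^5$ actions for $P_1$ and $Q^3$ for $P_2$, and each reward has $K+1$ entries of $O(L\log Q)$ bits. The size is therefore at most $Q^{10}\le T^\varepsilon$. □

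We add some remarks on the scope of the theorem.

(i) In the orthant games, approachability is evident. For any $d\in\Omega$, the mixture of the two forecasts with mean $d_1$ has a nonpositive payoff against every action. The barrier is thus separate from the difficulty of checking Blackwell's condition.

(ii) The normalization in (2) is immaterial. Rescaling the rewards so that their largest norm is 1 multiplies the bound in part (a) by at most $T^\varepsilon$, and only strengthens part (b).

(iii) The horizon can exceed any fixed power of the size of the game. We make no claim about the limit $t\to\infty$ in a single game.

(iv) Part (b) also covers strategies that sample pure actions and receive the realized rewards. Part (a) uses expected rewards. We do not know whether a comparable separation holds for realized rewards, or whether Assumption A can be replaced by $\mathrm P\ne\mathrm{NP}$.

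## 3. Two cases without a barrier

The results of this section do not use Assumption A.

### 3.1. The Stackelberg variant

In the variant introduced by Mannor and Tsitsiklis (2009), $P_1$ chooses a pure action, which $P_2$ observes before responding. By their Theorem 3.1, a polyhedron $D$ is approachable in this variant if and only if
$$D\cap\operatorname{conv}\{M(a,f(a)):a\in\mathcal A\}\ne\emptyset,\qquad\forall\, f:\mathcal A\to\mathcal B. \tag{10}$$
They show that deciding whether (10) fails is NP-complete. Nevertheless, fast play is easy whenever (10) holds. Rates of order $1/t$ under conditions of this kind appear in Perchet and Mannor (2013) and Sandomirskiy (2018). We include a short argument because it gives an explicit constant and a polynomial-time strategy.

**Algorithm:** CANCEL

**Input:** A game that satisfies (10).

**Steps:** Set $w_a=0$ for all $a\in\mathcal A$, and choose $f$ arbitrarily. At each stage, do the following.

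(a) If $w_a>0$ for all $a$, find $p\in\Delta(\mathcal A)$ with $\sum_ap_aM(a,f(a))\in D$. Replace $w$ by $w-\alpha p$, where $\alpha$ is as large as possible subject to $w-\alpha p\ge0$.

(b) Play an action $a$ with $w_a=0$. Observe the response $b$, and set $f(a)=b$ and $w_a=1$.

**Theorem 3.1.** *If (10) holds, CANCEL runs in polynomial time and guarantees $\rho(\hat m_t,D)\le2|\mathcal A|/t$ for all $t$.*

**Proof.** By induction, and the convexity of $D$, at every time there is some $y\in D$ with $\|y\|\le1$ such that
$$S_t=\sum_aw_aM(a,f(a))+\Big(t-\sum_aw_a\Big)y,\qquad \sum_aw_a\le t.$$
Indeed, Step (a) moves a weight $\alpha$ from the first sum to a point of $D$ in the unit ball, and Step (b) adds the new reward to the first sum. Since $0\le w_a\le1$, we obtain $\|S_t-ty\|\le2|\mathcal A|$.

The linear program in Step (a) involves only the data of the game, so $p$ has polynomially many bits. Each stage multiplies the common denominator of $w$ by an integer with polynomially many bits. The running time is therefore polynomial in $N$ and $t$. □

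### 3.2. Low-dimensional rewards

We return to the model of Section 2, and show by dynamic programming that the dimension in Theorem 2.2 must grow.

**Theorem 3.2.** *For fixed $k$, there is a polynomial-time strategy whose worst-case value of $\rho(\hat m_T,D)$ exceeds the smallest possible worst-case value by at most $1/T$.*

**Proof.** Let $V_T(S)=\rho(S,TD)$, and
$$V_{t-1}(S)=\min_{p\in\Delta(\mathcal A)}\max_{b\in\mathcal B}V_t(S+M(p,b)).$$
Each $V_t$ is convex and 1-Lipschitz, and the smallest possible worst-case distance is $V_0(0)/T$.

Let $1/h$ be an integer. For $t=T,\dots,1$, we tabulate approximate values of $V_t$, rounded to multiples of $h$, on the grid $h\mathbb Z^k\cap[-t,t]^k$. Let $U_t$ be the lower convex envelope of these values. The table for $t=T$ is found by convex quadratic programming. The table for $t-1$ is found from the recursion with $U_t$ in place of $V_t$, which is a linear program at each grid point.

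If a table is within $\delta$ of $V_t$, then $|U_t-V_t|\le\delta+h\sqrt k$. The lower bound on $U_t$ follows from the convexity of $V_t$, and the upper bound from interpolation in a grid cell. All errors are therefore at most $(T+1)(\sqrt k+1)h$.

At stage $t$, $P_1$ minimizes $\max_bU_t(S_{t-1}+M(p,b))$, and loses at most twice this error. Taking $1/h=4kT(T+1)$ makes the total loss at most 1.

For fixed $k$, the grids have polynomial size. The vector $S_{t-1}$ enters the linear program only through its right-hand side. Hence, if basic solutions are used, its bit length grows by only a polynomial amount at each stage. □
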